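# Optimal Radii for (Wasserstein) Robust Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust optimization and its Wasserstein version *certify* a class of losses when the robust empirical loss of every member is at least its true loss. We determine the order of the smallest radius at which this happens, in expectation and for the worst class of a given complexity. The data are $n$ i.i.d. points whose density is bounded above and below on $[0,1]^d$, with $d\ge3$ fixed. The rescaled increments of the losses have pseudo-dimension at most $v$, where $10\le v\le n^{1-\kappa}$ for a fixed $\kappa>0$. For both paradigms and every order $p\in[1,\infty]$, the optimal radius is, up to constants, $v^{1/2-1/d}n^{-1/2}$ if $p<2d/(d-2)$ and $v^{1/p}(\log n/n)^{1/p+1/d}$ otherwise. The losses need no regularity beyond integrability, and the certificate has no remainder. In particular, for $p\le 2$ the customary radius $\sqrt{v/n}$ is too large by the factor $v^{1/d}$. We also bound the radius for arbitrary distributions on bounded metric spaces and finite $p$. That bound is minimax optimal on the cube when $p\ne d/2$.

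## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a metric space $(\mathscr X,\mathsf d)$, let $P_n$ be their empirical measure, and write $Pf=\int f\,dP$. We wish to minimize the true loss $Pf$ over a class $\mathscr F$. *Robust optimization* minimizes instead

$$\mathcal L^{\mathsf{ro}}_{n,p}(f;\varrho)=\sup\Big\{\frac1n\sum_{i=1}^nf(x_i):\Big(\frac1n\sum_{i=1}^n\mathsf d(x_i,X_i)^p\Big)^{1/p}\le\varrho\Big\}.\tag{RO}$$

*Wasserstein robust optimization* also lets the adversary split the mass of a data point:

$$\mathcal L^{\mathsf{wo}}_{n,p}(f;\varrho)=\sup\{Qf:\mathcal W_p(Q,P_n)\le\varrho\}.\tag{WO}$$

The radius should be large enough for the robust loss to dominate the true loss. Any further increase only makes the bound more conservative. We therefore study the *certifying radius*

$$\varrho^{\mathsf{ro}}_{n,p}(\mathscr F)=\inf\{\varrho\ge0:\ Pf\le\mathcal L^{\mathsf{ro}}_{n,p}(f;\varrho)\text{ for all }f\in\mathscr F\}$$

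and its analogue $\varrho^{\mathsf{wo}}_{n,p}(\mathscr F)$.

Two rules for the radius are standard. The first makes the Wasserstein ball contain $P$. It gives about $n^{-1/d}$ in dimension $d$ and ignores the class. The second gives about $\sqrt{v/n}$ for a class with $v$ parameters and gains nothing from low-dimensional data.

We show that both rules lose a polynomial factor. Suppose $P$ has a density bounded above and below on $[0,1]^d$, $d\ge3$. Measure the complexity $v$ of a class by the pseudo-dimension of its rescaled increments, and let $10\le v\le n^{1-\kappa}$. Theorem 1 shows that, for the worst such class, the expected certifying radii of (RO) and (WO) both have order

$$r_p(v,n)=\begin{cases}v^{1/2-1/d}\,n^{-1/2},&1\le p<p_*,\\[2pt] v^{1/p}\,(\log n/n)^{1/p+1/d},&p_*\le p\le\infty,\end{cases}\qquad p_*=\frac{2d}{d-2}.\tag{1}$$

The upper and lower bounds match up to constants at every $p$, including the Sobolev exponent $p_*$. Below $p_*$, the hardest losses spread their $v$ degrees of freedom over the whole cube. From $p_*$ on, they concentrate in the largest holes of the sample. For example, if $d=4$, $p=2$ and $v=\sqrt n$, both standard rules give $n^{-1/4}$, while the optimal radius is $n^{-3/8}$.

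### Related Literature

*Stochastic setting.* Our starting point is the work of An and Gao [1], which builds on Gao [2]. They prove certificates for (RO) and (WO) with $p\in[1,2]$ and Lipschitz, piecewise smooth losses. For a $v$-parameter family their radius has order $\sqrt{v\log n/n}$. Their bounds have remainders, and for $p>1$ they involve a lower bound on the variation of the losses and the Rademacher complexity of normalized gradient norms. They leave these nonstandard quantities for further study. Our bounds use none of them.

The rule $n^{-1/d}$ comes from [3], through [4]. Radii of order $n^{-1/2}$ were obtained asymptotically in [5] and for linear models in [6]. Azizian, Iutzeler and Malick [7] remove the remainder for $p=2$ and smooth, nondegenerate losses. Le and Malick [8] remove it for compact classes of continuous losses, with a transport budget $\varrho^p$ of order $n^{-1/2}$ and class-dependent nondegeneracy constants.

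We know of no earlier determination of the joint order in $v$ and $n$. The earlier results do cover situations that ours do not. Their constants can be free of $d$, and [1] allows dependent data and unbounded supports.

*Adversarial setting.* Bounds at a fixed radius appear in [1, 9, 10]. Section 5.2 gives a bound of the type found in [7], in which sampling error is paid for by enlarging the radius.

*Matching and approximation.* For $p=\infty$, the upper bound for (WO) is the matching theorem of [11, 12]. The quantity $k^{1/2-1/d}n^{-1/2}$ is known as the stochastic error, in Wasserstein distance, of a $k$-term wavelet density estimator [13]. Here the centre of the ball is the raw sample, and the losses need not be close to any fixed linear space.

Our proofs borrow three ideas: multiscale partitions [4, 11, 14], absorbing a fluctuation into a negative term as in localization [15], and thresholding coefficients at the critical Sobolev exponent as in nonlinear approximation [16, 17]. The main new step is Proposition 2. It extracts a Sobolev-type bound on a possibly discontinuous loss from what the adversary gains on the sample.

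## 2 Preliminaries

**Notations.** The space $\mathscr X$ is separable and has finite diameter $D$. The cube $[0,1]^d$ carries the sup norm; another norm changes only the constants. Losses are real-valued, Borel and $P$-integrable. Suprema over $Q$ are taken over laws under which the loss is integrable. We write $q$ for the conjugate exponent of $p$, and $[x]_\tau$ for $x$ clipped to $[-\tau,\tau]$. Expectation over the sample is $\mathbb E$, and $n\ge4$ throughout. Constants $c,C>0$ may depend on $d$, $p$ and the density bound $b$ below, but never on $n$, $v$ or $\mathscr F$.

**Certifying radii.** We have $\varrho^{\mathsf{wo}}_{n,p}\le\varrho^{\mathsf{ro}}_{n,p}\le D$, and both radii are nondecreasing in $p$. By the triangle inequality, both are 1-Lipschitz functions of the sample for the metric $(\frac1n\sum_i\mathsf d(x_i,x_i')^p)^{1/p}$.

The radius of a class is the supremum of the radii of its members. A supremum of continuous functions on a separable metric space equals the supremum of a countable subfamily. We may therefore take $\mathscr F$ countable, which settles questions of measurability.

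**Increment dimension.** Let $\mathscr C=\{af:a>0,\ f\in\mathscr F\}$. The *increment dimension* $\dim\mathscr F$ is the VC dimension of the sets

$$\{(x,y,s)\in\mathscr X^2\times\mathbb R:\ f(y)-f(x)>s\},\qquad f\in\mathscr C.$$

This is the pseudo-dimension of the functions $(x,y)\mapsto f(y)-f(x)$, $f\in\mathscr C$. Exchanging $x$ and $y$ shows that $\dim(-\mathscr F)=\dim\mathscr F$.

**Example 1.** A subset of a $k$-dimensional vector space has increment dimension at most $k$. A class of $N$ arbitrary losses produces at most $N(m+1)$ patterns on $m$ triples, so its dimension is at most $2\log_2N+2$. If the loss is computed from the data and $k$ real parameters by $T$ arithmetic operations and comparisons, the dimension is $O(kT)$ [18]. This covers ReLU networks with piecewise polynomial or zero-one losses.

**Assumption 1.** $\dim\mathscr F\le v$ for an integer $1\le v\le n$.

**Assumption 2.** $\mathscr X=[0,1]^d$ with $d\ge3$, and $P$ has a density with values in $[1/b,b]$.

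## 3 Robustness and Variation

In this section we replace the constraint in (RO) by a penalty. We then show that the gain of the penalized adversary controls the variation of the loss. Proofs are in the supplementary material.

For $p<\infty$ and $R>0$, set

$$f^+(x)=\sup\{f(y)-\mathsf d(x,y)^p:\ \mathsf d(x,y)\le R\}.$$

**Proposition 1.** *Let $\varrho>0$, and suppose that $Pf-P_nf^+\le\varrho^p$ for all $f\in\mathscr C$. Then*

$$Pf\le\mathcal L^{\mathsf{ro}}_{n,p}\big(f;(\varrho^p+R^p/n)^{1/p}\big)\qquad\text{for all }f\in\mathscr F.$$

*This remains true if (RO) is restricted to perturbations that move no point by more than $R$.*

For the rest of this section and in Section 4, Assumptions 1 and 2 hold and $2<p\le p_*$. The other orders will follow by comparison. Put

$$\epsilon=\sqrt{\frac{\log n}{n}},\qquad\mu=v\epsilon^2,\qquad\delta_j=2^{-j},\qquad\tau_j=2^{jd/2}.$$

Let $K$ be a sufficiently large constant, and let $L$ be the largest integer with $\delta_L^d\ge K\epsilon^2$. We take $n$ large enough that $L\ge1$, and set

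$$h=\delta_L,\qquad\eta=h/n,\qquad R=2h.$$

The constants $C$ in Propositions 2 and 3 do not depend on $K$.

Let $I_j(x)$ be the dyadic cell of side $\delta_j$ containing $x$. We use auxiliary variables independent of the sample, and write $\mathbf P,\mathbf E$ for their law and expectation:

- $X$ has law $P$, and $Z$ is independent of everything else and uniform on $[-1,1]^d$;
- given $X$, the points $Y_0,\dots,Y_L$ are independent, with $Y_j\sim P(\cdot\mid I_j(X))$;
- $Y_{L+1}=X$.

For a loss $f$ and a function $\xi$ of the auxiliary variables, define

$$\Delta_j=f(Y_j)-f(Y_{j-1}),\qquad\nu(\xi)=\mathbf E\xi-\frac1n\sum_{i=1}^n\mathbf E[\xi\mid X=X_i].$$

Given $I_{j-1}(X)$, the points $Y_{j-1}$ and $Y_j$ are i.i.d. in that cell. In particular, $\Delta_j$ is conditionally symmetric.

Suppose $P_nf^+<\infty$. We measure the adversary's gain by

$$G_i(y)=f^+(X_i)-f(y)-[f(X_i)-f(y)]_{2h^p},\qquad G=\frac1n\sum_{i=1}^n\int G_i\,dP(\cdot\mid I_L(X_i)),$$

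and put $U=G+\mu h^p$. The sum $\sum_{j\le L}\Delta_j$ telescopes, $Y_0$ is independent of $X$, and $\mathbf E[\Delta_{L+1}]_{2h^p}=0$. These facts give the identity

$$Pf-P_nf^+=\sum_{j=1}^L\nu(\Delta_j)+\nu\big([\Delta_{L+1}]_{2h^p}\big)-G.\tag{2}$$

Our substitute for the gradient norm is $\gamma=(\phi+\eta^p)^{1/q}$, where

$$\phi(x,z)=\max\{f(x+rz)-f(x)-r^p:\ r\in\{0,\eta,2\eta,\dots,h\},\ x+rz\in\mathscr X\}\ge0.$$

Without arguments, $\phi$ and $\gamma$ are evaluated at $(X,Z)$.

**Proposition 2.** *There is an event $\Omega_n$ of probability at least $1-1/n$ on which the following hold for all $f\in\mathscr C$ with $P_nf^+<\infty$.*

*(i) $G\ge0$ and $\mathbf E\gamma^q\le CU$.*

*(ii) For $1\le j\le L+1$ there are variables $A_j,B_j\ge0$ such that*

$$|\Delta_j|\le C\delta_j(A_j+B_j/h),\qquad\mathbf EB_j\le CU,\qquad\mathbf E\Theta(A_j)\le C\,\mathbf E\Theta(\gamma)$$

*for every convex $\Theta:\mathbb R_+\to\mathbb R_+$.*

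Up to the $L^1$ terms $B_j$, the loss thus oscillates like a function whose gradient has $L^q$ norm $U^{1/q}$. The left-hand sides are population quantities, although the adversary acts only on the sample.

## 4 Generalization Bounds in Terms of Variation

We now bound the fluctuation in (2) by the same quantity $U$.

**Proposition 3.** *There is a random variable $\Xi\ge0$, not depending on $f$, such that on $\Omega_n$, for all $f\in\mathscr C$ with $P_nf^+<\infty$,*

$$\sum_{j=1}^L\nu(\Delta_j)+\nu\big([\Delta_{L+1}]_{2h^p}\big)\le\Xi\,U^{1/q}+CK^{-1/2}U+C\sqrt{\mu h^pU}.$$

*(i) If $2<p<p_*$, then $\mathbb E\,\Xi\le Cv^{1/2-1/d}n^{-1/2}$.*

*(ii) If $p=p_*$, one can take $\Xi=C\epsilon v^{1/p}$.*

In case (i), the dominant scale has about $v$ cells. Coarser scales have fewer cells, and at finer scales the class can exploit only about $v$ degrees of freedom. At $p=p_*$ the contributions of the finer scales no longer decay, and they must be treated together to avoid losing a logarithm.

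## 5 Optimal Radii for (Wasserstein) Robust Optimization

### 5.1 Stochastic Setting

The term $-G$ in (2) absorbs the dependence on $f$ in Proposition 3. This gives the upper bound in our main result.

**Theorem 1.** *Let Assumption 2 hold, and let $p\in[1,\infty]$, $\kappa\in(0,1)$ and $10\le v\le n^{1-\kappa}$. With $r_p$ as in (1),*

$$c\,r_p(v,n)\le\sup_{\dim\mathscr F\le v}\mathbb E\,\varrho^{\mathsf{wo}}_{n,p}(\mathscr F)\le\sup_{\dim\mathscr F\le v}\mathbb E\,\varrho^{\mathsf{ro}}_{n,p}(\mathscr F)\le C\,r_p(v,n),$$

*where $c,C$ depend only on $d,b,p,\kappa$. The upper bound also holds for $1\le v<10$. If $p\ge p_*$, each class satisfying Assumption 1 has $\varrho^{\mathsf{ro}}_{n,p}(\mathscr F)\le Cr_p(v,n)$ with probability at least $1-1/n$.*

The lower bound holds for each $P$ satisfying Assumption 2, not only for the worst one.

**Remark 1.** Suppose $P$ is the image of such a law under a Lipschitz map $\Phi$ into any metric space. Since $\dim(\mathscr F\circ\Phi)\le\dim\mathscr F$, the upper bound holds with an extra factor $\|\Phi\|_{\mathrm{Lip}}$. It then depends on the latent dimension and not on the ambient one.

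The next theorem needs no density. Let $N(s)$ be the least number of closed balls of radius $s$ that cover $\mathscr X$.

**Theorem 2.** *Let Assumption 1 hold and $1\le p<\infty$. For every $P$,*

$$\mathbb E\big[\varrho^{\mathsf{ro}}_{n,p}(\mathscr F)^p\big]\le\frac{C_p}{\sqrt n}\int_0^Ds^{p-1}\sqrt{\min\{v,N(s)\}}\,ds,$$

*where $C_p$ depends only on $p$. If $\mathscr X=[0,1]^d$, $2\le v\le n$ and $p\ne d/2$, then for both (RO) and (WO),*

$$\sup_P\ \sup_{\dim\mathscr F\le v}\mathbb E\big[\varrho_{n,p}(\mathscr F)^p\big]\asymp n^{-1/2}\,v^{(1/2-p/d)_+}.$$

This is the multiscale bound for empirical Wasserstein distances [4, 14], with the covering number capped at the complexity of the class.

Both theorems give high-probability guarantees, which pass to variation regularization and to the robust solution. For $t>0$, set

$$\varrho_n=C\,\frac{v^{1/2-1/d}+\sqrt t}{\sqrt n}.$$

**Corollary 1.** *Let Assumption 1 hold on $[0,1]^d$, $d\ge3$. Suppose either that $p=1$, or that $p\in(1,2]$, Assumption 2 holds and $v\le n^{1-\kappa}$. In the second case $C$ may depend on $\kappa$. With probability at least $1-e^{-t}$, all $f\in\mathscr F$ satisfy*

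$$Pf\le\mathcal L^{\mathsf{ro}}_{n,p}(f;\varrho_n)\le\mathcal L^{\mathsf{wo}}_{n,p}(f;\varrho_n).$$

*For $p=1$ this implies $Pf\le P_nf+\varrho_n\|f\|_{\mathrm{Lip}}$. For $p=2$ it implies, for each $f\in\mathscr F$ with Lipschitz gradient,*

$$Pf\le P_nf+\varrho_n\big(P_n\|\nabla f\|_*^2\big)^{1/2}+\tfrac12\|\nabla f\|_{\mathrm{Lip}}\,\varrho_n^2.$$

**Corollary 2.** *Let Assumption 1 hold, and let $P$ be any law on $[0,1]^d$, $d\ge3$. With probability at least $1-2e^{-t}$, every minimizer $\hat f$ of $\mathcal L^{\mathsf{ro}}_{n,1}(\cdot\,;\varrho_n)$ over $\mathscr F$ satisfies*

$$P\hat f\le\inf_{f\in\mathscr F}\{Pf+2\varrho_n\|f\|_{\mathrm{Lip}}\}.$$

*Conversely, there is a class of 1-Lipschitz losses satisfying Assumption 1 on which every learning rule has expected excess loss at least $cv^{1/2-1/d}n^{-1/2}$ for some $P$.*

Only the comparator in the upper bound has to be Lipschitz. The other losses may be discontinuous or unbounded.

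### 5.2 Adversarial Setting

Let $\mathcal L^{\mathsf{adv}}_p(f;\varrho)=\sup\{Qf:\mathcal W_p(Q,P)\le\varrho\}$. For losses bounded above, define

$$f^\lambda(x)=\sup_y\{f(y)-\lambda\mathsf d(x,y)^p\},\qquad\mathscr G=\{f^\lambda:f\in\mathscr F,\ \lambda>0\}.$$

**Theorem 3.** *Let $1\le p<\infty$, and let each $f\in\mathscr F$ be bounded above. Whenever $r>\varrho^{\mathsf{wo}}_{n,p}(\mathscr G)$,*

$$\mathcal L^{\mathsf{adv}}_p(f;\varrho)\le\mathcal L^{\mathsf{wo}}_{n,p}(f;\varrho+r)\qquad\text{for all }f\in\mathscr F,\ \varrho>0.$$

The upper bounds of Theorems 1 and 2, applied to $\mathscr G$, thus give one enlargement of the radius that serves all attack levels. The relevant complexity here is $\dim\mathscr G$ rather than $\dim\mathscr F$, and we make no optimality claim.

## 6 Concluding Remarks

For densities bounded above and below in a fixed dimension $d\ge3$, we have found the order of the worst-case certifying radius for every $p$. Mass splitting does not change this order.

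Several questions remain open here. Theorem 1 does not cover $d\le2$ or $v$ close to $n$, and we have not tracked how its constants depend on $d$. We also do not know which conditions on dependent data preserve the factor $v^{-1/d}$.

## References

[1] Y. An, R. Gao. Generalization bounds for (Wasserstein) robust optimization. *NeurIPS*, 2021.

[2] R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. *Oper. Res.*, 2023.

[3] P. Mohajerin Esfahani, D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.*, 2018.

[4] N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.

[5] J. Blanchet, Y. Kang, K. Murthy. Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.*, 2019.

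[6] S. Shafieezadeh-Abadeh, D. Kuhn, P. Mohajerin Esfahani. Regularization via mass transportation. *JMLR*, 2019.

[7] W. Azizian, F. Iutzeler, J. Malick. Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. *NeurIPS*, 2023.

[8] T. Le, J. Malick. Universal generalization guarantees for Wasserstein distributionally robust models. *ICLR*, 2025.

[9] J. Lee, M. Raginsky. Minimax statistical learning with Wasserstein distances. *NeurIPS*, 2018.

[10] J. Birrell, X. Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871, 2026.

[11] P. Shor, J. Yukich. Minimax grid matching and empirical measures. *Ann. Probab.*, 1991.

[12] N. García Trillos, D. Slepčev. On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.*, 2015.

[13] J. Niles-Weed, Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 2022.

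[14] E. Boissard, T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. Inst. H. Poincaré Probab. Statist.*, 2014.

[15] P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.

[16] M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 1967.

[17] A. Cohen, R. DeVore, P. Petrushev, H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.*, 1999.

[18] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 1995.

[19] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.

[20] V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, 2014.

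[21] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[22] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[23] R. Gao, A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.*, 2023.

[24] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Supplementary Material

## A Auxiliary Results

Besides the inequalities of Bernstein, Rosenthal and McDiarmid, we use the following known facts.

**Lemma 1.** *Let $Q_n$ be the empirical measure of $n$ i.i.d. draws from a law $Q$.*

*(i) ([19]) A $[-M,M]$-valued class of pseudo-dimension at most $v$ contains, for $0<\alpha\le M$, an $\alpha$-net in $L^1(Q)$ of size at most $(CM/\alpha)^v$.*

*(ii) ([20, Corollary 5.1], with (i)) For a class of sets of VC dimension at most $v$, and $0<m\le1$,*

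$$\mathbb E\sup_{A:\,Q(A)\le m}|Q(A)-Q_n(A)|\le C\sqrt{\frac{mv\log(e/m)}n}+C\frac{v\log(e/m)}n.$$

*In particular, the unrestricted supremum has expectation at most $C\sqrt{v/n}$.*

*(iii) ([21, Theorem 5.1]) Suppose a class of sets has at most $S$ traces on any $2n$ points. With probability at least $1-8Se^{-n\alpha^2/4}$, all its sets satisfy $|Q(A)-Q_n(A)|\le\alpha\sqrt{Q(A)}+\alpha^2$. By Sauer's lemma, a class of VC dimension at most $v$ has at most $(m+1)^v$ traces on $m$ points.*

*(iv) ([22, Chapter 5]) Under Assumption 2, $P$ satisfies a logarithmic Sobolev inequality. Hence every $F$ on $\mathscr X^n$ that is 1-Lipschitz for the Euclidean norm satisfies $F\le\mathbb EF+C\sqrt t$ with probability at least $1-e^{-t}$.*

We also need an elementary lower bound. Let $S$ be a sum of $n$ centred i.i.d. variables bounded by 1, each of variance $\sigma^2$, with $n\sigma^2\ge c$. Then $\mathbb ES^4\le n\sigma^2+3n^2\sigma^4$, so Hölder's inequality gives

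$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge c'\sigma\sqrt n.\tag{3}$$

We now construct the event $\Omega_n$ in the setting of Section 3. Define

$$\zeta_j(x)=1-\frac{P_n(I_j(x))}{P(I_j(x))},\qquad H_j(x)=\min\{x^2,\tau_jx\},\qquad S(f)=\sum_{j=1}^L\mathbf EH_j(|\Delta_j|),$$

and put $T=(2+2^p)h^p$.

For $j\le L$, the law of $(Y_{j-1},Y_j)$ given $X$ depends only on $I_j(X)$. Therefore

$$\nu(\xi)=\mathbf E[\zeta_j(X)\,\xi]\quad\text{for every integrable function $\xi$ of }(Y_{j-1},Y_j).\tag{4}$$

Since $d\ge3$, the numbers $\tau_j\delta_j$ increase geometrically. Hence

$$\epsilon\tau_L\le K^{-1/2},\qquad\sum_{j=1}^L\epsilon\tau_j\delta_j/h\le CK^{-1/2}.\tag{5}$$

For large $K$, every cell of level at most $L$ has probability at least $1/n$, and there are at most $n$ such cells.

**Lemma 2.** *On an event $\Omega_n$ of probability at least $1-1/n$, the following hold for all $f\in\mathscr C$.*

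*(a) $\|\zeta_j\|_\infty\le C\epsilon\tau_j\le1/2$ for $j\le L$.*

*(b) $|\nu(\mathbf 1_A)|\le C(\sqrt{\mu\mathbf P(A)}+\mu)$ for $A=\{\pm\Delta_{L+1}>t\}$ with $t>0$, and for $A=\{\phi>kT/n\}$ with $k=1,\dots,n$.*

*(c) $\sum_{j=1}^L\nu([\Delta_j]_{\tau_j})\le C\epsilon\,(v+S(f))$.*

*Proof.* We show that each part fails with probability at most $n^{-2}$.

(a) Bernstein's inequality and a union bound give $|P(I)-P_n(I)|\le C(\epsilon\sqrt{P(I)}+\epsilon^2)$ for all cells of level at most $L$. Divide by $P(I)\ge\tau_j^{-2}/b$ and use (5).

(b) Attach to each $X_i$ its own independent copy of the auxiliary variables, drawn given $X=X_i$. The augmented points are i.i.d.

For each sign, the events $\{\pm\Delta_{L+1}>t\}$ form a class of VC dimension at most $v$, because $f/t\in\mathscr C$. For fixed $k$, the trace of $\{\phi>kT/n\}$ on $2n$ points $(x,z)$ is determined by the pattern of $f$ on at most $2n(n+1)$ triples $(x,\,x+rz,\,kT/n+r^p)$. All these events together therefore have at most $n^{Cv}$ traces.

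Lemma 1(iii) with $\alpha^2=C\mu$ gives the claimed bound for the augmented empirical measure, with failure probability at most $n^{-3}$. By Markov's inequality, outside a set of samples of probability $n^{-2}$, the conditional failure probability given the sample is at most $1/n$. Averaging over the attached variables proves (b), since $1/n\le\mu$.

(c) The left side equals $(P-P_n)\Lambda_f$, where

$$\Lambda_f(x)=\sum_{j=1}^L\mathbf E\big[[\Delta_j]_{\tau_j}\mid X=x\big].$$

The $j$th summand is constant on cells of level $j$. By the symmetry of $\Delta_j$, it has mean zero on each cell of level $j-1$. The summands are thus orthogonal in $L^2(P)$, and

$$P\Lambda_f^2\le S(f),\qquad\|\Lambda_f\|_\infty\le2\tau_L\le2/\epsilon.$$

Let $\pi$ be the average over $j\le L$ of the laws of $(Y_{j-1},Y_j)$. The functions $[f(y')-f(y)]_{\tau_L}$, $f\in\mathscr C$, have pseudo-dimension at most $v$. By Lemma 1(i) they contain an $n^{-3}$-net in $L^1(\pi)$ of size at most $n^{Cv}$.

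If $g\in\mathscr C$ represents $f$ in this net, then $P|\Lambda_f-\Lambda_g|\le Ln^{-3}\le n^{-2}$. Both functions are constant on cells of probability at least $1/n$, so $\|\Lambda_f-\Lambda_g\|_\infty\le1/n$. Bernstein's inequality and a union bound over the net now give, for all $f$,

$$(P-P_n)\Lambda_f\le C\big(\sqrt{\mu S(f)}+\mu/\epsilon\big)=C\epsilon\big(\sqrt{vS(f)}+v\big)\le C\epsilon\,(v+S(f)).$$

The approximation errors are at most $C(1+\sqrt\mu)/n$ and have been absorbed in $\epsilon v$. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 1

The argument follows the duality and extreme-point analysis of [23]. Fix $f\in\mathscr F$, and let $\mathcal B_i$ be the closed ball of radius $R$ about $X_i$. If $f$ is unbounded above on some $\mathcal B_i$, moving $X_i$ alone makes the robust loss infinite. Assume otherwise.

Let $V(s)$ be the supremum of $\frac1n\sum_i\pi_if$ over finitely supported laws $\pi_i$ on $\mathcal B_i$ with $\frac1n\sum_i\int\mathsf d(X_i,y)^p\,\pi_i(dy)\le s$. The function $V$ is finite, concave and nondecreasing on $[0,\infty)$. Let $\lambda\ge0$ be a supergradient at $\varrho^p$. Testing the supergradient inequality on Dirac measures gives

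$$V(\varrho^p)\ge\lambda\varrho^p+\frac1n\sum_{i=1}^n\sup_{y\in\mathcal B_i}\{f(y)-\lambda\mathsf d(X_i,y)^p\}.\tag{6}$$

For $\lambda>0$ the right side equals $\lambda(\varrho^p+P_n(f/\lambda)^+)$, which is at least $Pf$ by hypothesis. It is continuous in $\lambda$, so it is at least $Pf$ for $\lambda=0$ as well.

Once finite supports are fixed, the problem defining $V(\varrho^p)$ is a linear program with $n$ equalities and one inequality. An optimal vertex has at most $n+1$ positive weights, so at most one $\pi_i$ is not a Dirac measure. Replace that law by its atom of largest loss. The objective does not decrease, and the cost grows by at most $R^p/n$. Taking the supremum over supports finishes the proof. ∎

### B.2 Proof of Proposition 2

*Part (i).* Put $u_i=f^+(X_i)-f(X_i)\ge0$. For $y\in I_L(X_i)$ we claim that

$$G_i(y)\ge\min\{u_i,h^p\},\qquad G_i(y)\ge f^+(X_i)-f(y)-2h^p.\tag{7}$$

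The second inequality is immediate. For the first, suppose $f(X_i)-f(y)\ge-2h^p$. Then clipping does not increase this difference, so $G_i(y)\ge u_i$. In the other case $G_i(y)=f^+(X_i)-f(y)+2h^p\ge h^p$, because $\|y-X_i\|\le h$. This proves (7), and hence $G\ge0$.

We bound the small and large values of $\phi$ separately. By Lemma 2(b), each event $A=\{\phi>kT/n\}$ satisfies

$$\mathbf P(A)\le\frac2n\sum_i\mathbf P(A\mid X=X_i)+C\mu.$$

Multiply by $T/n$ and sum over $k$. Since $\phi(X_i,z)\le u_i$ for all $z$, (7) gives

$$\mathbf E\min\{\phi,T\}\le\frac2n\sum_i\min\{u_i,T\}+C\mu T+\frac Tn\le CU.$$

Next let $x\in I_L(X_i)$. Every point $x+rz$ in the definition of $\phi$ lies within $2h$ of $X_i$, so $f(x+rz)\le f^+(X_i)+(2h)^p$. By (7), $(\phi(x,z)-T)_+\le G_i(x)$. Lemma 2(a) gives $P(I)\le2P_n(I)$ for cells of level $L$, and therefore

$$\mathbf E(\phi-T)_+\le\frac2n\sum_i\mathbf E\big[(\phi-T)_+\mid X\in I_L(X_i)\big]\le2G.$$

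Thus $\mathbf E\phi\le CU$. Since $\eta^p\le\mu h^p$, part (i) follows.

*Part (ii).* Order $Y_{j-1},Y_j$ as $y,y'$ with $f(y)\le f(y')$. Put $\delta=\delta_{j-1}\ge h$ and $z=(y'-y)/\delta\in[-1,1]^d$. The number $M=\delta/\eta$ is an integer. Let $f_k,\phi_k,\gamma_k$ denote the values at the point $y+k\eta z$, in direction $z$. By the definition of $\phi$,

$$f_l-f_{l-i}\le(i\eta)^p+\phi_{l-i}\qquad(1\le i\le\min\{l,n\},\ l\le M).\tag{8}$$

We walk backwards from $l=M$ to $0$. At position $l$, look for the least $i\in\{1,\dots,\min\{l,n\}\}$ such that $i=l$ or $\phi_{l-i}\le(i\eta)^p$.

If such an $i$ exists, step to $l-i$. Minimality gives $\gamma_{l-k}\ge(k\eta)^{p-1}$ for $1\le k<i$, and always $\gamma_{l-i}\ge\eta^{p-1}$. Hence $\eta\sum_{k=1}^i\gamma_{l-k}\ge c(i\eta)^p$. By (8),

$$f_l-f_{l-i}\le C\eta\sum_{k=1}^i\gamma_{l-k}+\phi_0\mathbf 1\{i=l\}.$$

Different steps of this kind use disjoint sets of indices.

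If no such $i$ exists, then $l>n$ and $\phi_{l-i}>(i\eta)^p$ for all $i\le n$. Step to $l-i$, where $i\in(n/2,n]$ minimizes $\phi_{l-i}$. By (8),

$$f_l-f_{l-i}\le2\phi_{l-i}\le\frac4n\sum_{n/2<k\le n}\phi_{l-k}.$$

Each such step is longer than $n/2$, so their index windows $[l-n,\,l-n/2)$ are also disjoint.

Summing over all steps, and using $M/n=\delta/h$, we obtain

$$|\Delta_j|\le C\delta A_j+4\frac\delta hB_j,\qquad A_j=\frac1M\sum_{k=0}^{M-1}\gamma_k,\qquad B_j=\phi_0+\frac1M\sum_{k=0}^{M-1}\phi_k.$$

The pair $(y,z)$ has density at most $2b^3$. The shear $(y,z)\mapsto(y+k\eta z,z)$ preserves volume, and $y+k\eta z$ stays in the cube by convexity. So the law of $(y+k\eta z,z)$ is at most $2^{d+1}b^4$ times the law of $(X,Z)$. It follows that $\mathbf EB_j\le C\mathbf E\phi\le CU$. Jensen's inequality gives $\mathbf E\Theta(A_j)\le C\mathbf E\Theta(\gamma)$ in the same way. ∎

## C Proofs for Section 4

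### C.1 The finest scale

Note that $q<2$. By Proposition 2 and Markov's inequality,

$$\mathbf P(|\Delta_j|>t)\le CU(\delta_j/t)^q+\mathbf P(C\delta_jB_j/h>t).\tag{9}$$

Take $j=L+1$ and $t\le2h^p$. Since $p(q-1)=q$, we have $1/t\le C(h/t)^q$. Thus (9) gives $\mathbf P(|\Delta_{L+1}|>t)\le CU(h/t)^q$. Integrating Lemma 2(b) over $t$ yields

$$\nu\big([\Delta_{L+1}]_{2h^p}\big)\le C\int_0^{2h^p}\Big(\sqrt{\mu U}\,(h/t)^{q/2}+\mu\Big)dt\le C\sqrt{\mu h^pU}.$$

Here we used $q/2+p(1-q/2)=p/2$ and $\mu h^p\le U$. It remains to bound $\sum_{j\le L}\nu(\Delta_j)$.

### C.2 Proof of Proposition 3(i)

Let $\beta=\frac1d+\frac12-\frac1q$, which is positive because $p<p_*$. Fix $s>p$ with $1/s\le\beta/2$. Put

$$m_j=\min\{1,v2^{-jd}\},\qquad\chi_j(m)=\min\{(m/m_j)^{1-1/s},\,(m/m_j)^{1/2}\}.$$

Let $W_j$ be the supremum of $|\nu(\mathbf 1_A)|/\chi_j(\mathbf P(A))$ over events $A=\{\pm\Delta_j>t\}$ of positive probability, where $f\in\mathscr C$ and $t>0$.

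*Bounding $\mathbb EW_j$.* By (4) and Hölder's inequality,

$$|\nu(\mathbf 1_A)|\le\|\zeta_j\|_{L^s(P)}\,\mathbf P(A)^{1-1/s}.\tag{10}$$

Every cell has $nP(I)\ge1$, so Rosenthal's inequality gives $\mathbb E\|\zeta_j\|_{L^s(P)}\le C\sqrt{2^{jd}/n}$. If $2^{jd}\le v$, this already shows that $\mathbb EW_j\le C\sqrt{2^{jd}/n}$.

Suppose $2^{jd}>v$, and put $\ell_j=\log(e/m_j)$. By (10), the events with $\mathbf P(A)\le m_j$ contribute at most $C\sqrt{v/n}\,m_j^{1/2-1/s}$ to $\mathbb EW_j$.

Divide the remaining events into at most $C\ell_j$ groups of the form $m/2<\mathbf P(A)\le m$, with $m\ge m_j$. For each sign, the events have VC dimension at most $v$. Apply Lemma 1(ii) to the augmented sample from the proof of Lemma 2(b), and average out the attached variables by Jensen's inequality. Since $v/(nm)\le2^{jd}/n\le1$, in each group

$$\mathbb E\sup_A|\nu(\mathbf 1_A)|\le C\ell_j\sqrt{mv/n}.$$

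Dividing by $\chi_j(m/2)$ and summing over the groups, we conclude that

$$\mathbb EW_j\le C\ell_j^2\sqrt{v/n}\;m_j^{1/2-1/s}.$$

*Summing the scales.* By (4), the events above satisfy $|\nu(\mathbf 1_A)|\le\psi_j(\mathbf P(A))$, where

$$\psi_j(m)=\min\{W_j\chi_j(m),\ \|\zeta_j\|_\infty m\}.$$

This function is concave and nondecreasing, and it vanishes at zero. It is therefore subadditive. By (9), on $\Omega_n$,

$$|\nu(\Delta_j)|\le2\int_0^\infty\psi_j\big(\mathbf P(|\Delta_j|>t)\big)dt\le2W_j\int_0^\infty\chi_j\big(CU(\delta_j/t)^q\big)dt+C\|\zeta_j\|_\infty\frac{\delta_j}hU.$$

Because $q/2<1<q(1-1/s)$, the last integral is at most $C\delta_j(U/m_j)^{1/q}$. Set

$$\Xi=C\sum_{j=1}^LW_j\,\delta_j\,m_j^{-1/q}.$$

Lemma 2(a) and (5) give $\sum_j\nu(\Delta_j)\le\Xi U^{1/q}+CK^{-1/2}U$. Finally, $\delta_j=(m_j/v)^{1/d}$ when $2^{jd}>v$, so

$$\mathbb E\,\Xi\le\frac C{\sqrt n}\sum_{2^{jd}\le v}2^{j(d/2-1)}+\frac{Cv^{1/2-1/d}}{\sqrt n}\sum_{2^{jd}>v}\ell_j^2m_j^{\beta/2}\le\frac{Cv^{1/2-1/d}}{\sqrt n}.\qquad∎$$

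### C.3 Proof of Proposition 3(ii)

Now $q=2d/(d+2)$. By (4) and Lemma 2(a),

$$\nu\big(\Delta_j-[\Delta_j]_{\tau_j}\big)\le C\epsilon\tau_j\,\mathbf E(|\Delta_j|-\tau_j)_+\le C\epsilon\,\mathbf EH_j(|\Delta_j|).$$

Together with Lemma 2(c), this gives $\sum_j\nu(\Delta_j)\le C\epsilon(v+S(f))$ for all $f\in\mathscr C$. Applying it to $f/\theta$, we get

$$\sum_{j=1}^L\nu(\Delta_j)\le C\epsilon\theta\,\big(v+S(f/\theta)\big)\qquad\text{for all }\theta>0.\tag{11}$$

For $x,y\ge0$ and $a\ge1$ we have $H_j(x+y)\le4H_j(x)+2\tau_jy$ and $H_j(ax)\le a^2H_j(x)$. Moreover, $H_j$ is within a factor 2 of the convex function equal to $x^2$ on $[0,\tau_j]$ and to $2\tau_jx-\tau_j^2$ beyond. Proposition 2(ii) therefore gives

$$\mathbf EH_j(|\Delta_j|/\theta)\le C\,\mathbf EH_j(\delta_j\gamma/\theta)+C\frac{\tau_j\delta_j}{h\theta}U.$$

For every $x>0$,

$$\sum_{j\in\mathbb Z}\min\{4^{-j}x^2,\ 2^{j(d/2-1)}x\}\le Cx^{2d/(d+2)}=Cx^q.$$

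Indeed, the terms decay geometrically on both sides of the index at which $2^{j(d/2+1)}=x$. The $j$th term is $H_j(\delta_jx)$. Using Proposition 2(i) and (5), we deduce from (11) that

$$\sum_{j=1}^L\nu(\Delta_j)\le C\epsilon\big(\theta v+\theta^{1-q}U\big)+CK^{-1/2}U.$$

The choice $\theta=(U/v)^{1/q}$ makes the first term $C\epsilon v^{1/p}U^{1/q}$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 1: upper bound

The radius is at most 1, so we may assume that $n$ is large.

First let $2<p\le p_*$. Fix $K$ so large that the coefficient $CK^{-1/2}$ in Proposition 3 is at most $1/2$. On $\Omega_n$, identity (2) and Young's inequality give

$$Pf-P_nf^+\le\Xi U^{1/q}+C\sqrt{\mu h^pU}-\tfrac12U+\mu h^p\le C(\Xi^p+\mu h^p)$$

for all $f\in\mathscr C$ with $P_nf^+<\infty$. The final bound is trivial when $P_nf^+=\infty$. Since $R^p/n\le2^p\mu h^p$, Proposition 1 yields

$$\varrho^{\mathsf{ro}}_{n,p}(\mathscr F)\le C\big(\Xi+\mu^{1/p}h\big)\quad\text{on }\Omega_n,\tag{12}$$

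using only displacements of size at most $2h$. Note that $\mu^{1/p}h\asymp v^{1/p}(\log n/n)^{1/p+1/d}$.

*The case $p<p_*$.* If $p>2$, the ratio of $\mu^{1/p}h$ to $v^{1/2-1/d}n^{-1/2}$ has order $(v/n)^\beta(\log n)^{1/p+1/d}$. This is bounded when $v\le n^{1-\kappa}$. Proposition 3(i) then bounds the expectation on $\Omega_n$. If $p\le2$, use monotonicity in $p$ and the order $(2+p_*)/2$.

*The case $p\ge p_*$.* At $p=p_*$ we have $1/p+1/d=1/2$, so $\Xi\le C\mu^{1/p}h$. Thus on $\Omega_n$ the class is certified by perturbations satisfying

$$\frac1n\sum_i\|x_i-X_i\|^{p_*}\le C\mu h^{p_*},\qquad\max_i\|x_i-X_i\|\le2h.$$

For finite $p\ge p_*$ these satisfy $\frac1n\sum_i\|x_i-X_i\|^p\le C\mu(2h)^p$. Hence $\varrho^{\mathsf{ro}}_{n,p}(\mathscr F)\le C\mu^{1/p}h$ on $\Omega_n$ for all $p\in[p_*,\infty]$.

In both cases, the complement of $\Omega_n$ adds at most $1/n\le r_p(v,n)$ to the expectation. ∎

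### D.2 Proof of Theorem 1: lower bound

*Spread-out losses.* Let $k=2^{Jd}$ satisfy $k\le v<2^dk$. For a cube $I$, put $\varphi_I(x)=\operatorname{dist}(x,\mathbb R^d\setminus I)$. Consider the losses $\sum_I\sigma_I\varphi_I$, where $I$ ranges over the cells of level $J$ and $\sigma_I=\pm1$.

These losses lie in a $k$-dimensional space. They are 1-Lipschitz, so $\mathcal L^{\mathsf{wo}}_{n,p}(f;\varrho)\le P_nf+\varrho$. Choosing the signs gives

$$\varrho^{\mathsf{wo}}_{n,p}\ge\sum_I|(P-P_n)\varphi_I|.$$

The variance of $\varphi_I/\delta_J$ under $P$ is at least $b^{-1}\inf_a\int_I(\varphi_I/\delta_J-a)^2\,dx\ge c/k$. By (3), each term has expectation at least $c\delta_J/\sqrt{nk}$. Hence $\mathbb E\varrho^{\mathsf{wo}}_{n,p}\ge cv^{1/2-1/d}n^{-1/2}$ for every $p$. This proves the lower bound for $p<p_*$, and also for all $p$ when $n$ is bounded.

*Losses supported in holes.* Let $n$ be large, and let $\delta$ be the largest power of $1/2$ with $\delta^d\le\kappa\log n/(4bn)$. A cell $I$ of side $\delta$ contains no sample point with probability at least $e^{-2nP(I)}\ge n^{-\kappa/2}$. The expected number of empty cells is therefore at least $cn^{1-\kappa/2}/\log n\ge8v$.

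The events that two given cells are empty are negatively correlated, so the variance of this number is at most its mean. By Chebyshev's inequality, at least $v$ cells are empty with probability at least $1/2$.

Call the concentric cube of side $\delta/2$ the *core* of a cell. Put $k=\lfloor v/10\rfloor$, and let $\mathscr F$ consist of the indicators of unions of $k$ cores. The points in any $10k$ triples meet at most $20k$ cores. So the number of patterns of $\mathscr C$ on these triples is at most

$$(10k+1)\sum_{i\le k}\binom{20k}i\le(11\cdot20e)^k<2^{10k}.$$

Thus $\dim\mathscr F\le v$.

Let $f$ be the indicator of the cores of $k$ empty cells. Then $Pf\ge ck\delta^d$, and every sample point is at distance at least $\delta/4$ from these cores. For finite $p$, Markov's inequality gives $\mathcal L^{\mathsf{wo}}_{n,p}(f;\varrho)\le(4\varrho/\delta)^p$. For $p=\infty$ the robust loss vanishes when $\varrho<\delta/4$. So with probability at least $1/2$,

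$$\varrho^{\mathsf{wo}}_{n,p}(\mathscr F)\ge c\,\delta\,(k\delta^d)^{1/p}\ge c\,v^{1/p}(\log n/n)^{1/p+1/d}.\qquad∎$$

### D.3 Proof of Theorem 2

*Upper bound.* Rescale so that $D=1$, and take $R=1$. Fix $J\ge0$ with $N(\delta_J)\le v$, and choose minimal $\delta_j$-nets for $0\le j\le J$. Attach each point of $\mathscr X$ to a nearest point of the last net, and each net point to a nearest point of the preceding net, breaking ties in a fixed order. This produces nested Borel partitions. The $j$th has at most $N(\delta_j)$ cells $I_j(x)$, each of diameter at most $4\delta_j$.

Put $c_j=(4\delta_j)^p$. Let $f\in\mathscr C$ be bounded above, since otherwise $f^+=\infty$. Define

$$F_j(x)=\max_{0\le i\le j}\Big\{\sup_{I_i(x)}f-c_i\Big\}.$$

Then $F_j\le f^+$, the function $F_j$ is constant on cells of level $j$, and $F_0$ is constant. Also

$$0\le F_j-F_{j-1}\le c_{j-1},\qquad0\le(f-F_J)_+\le c_J.$$

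The function $\bar f=F_J+(f-F_J)_+$ lies between $f$ and $f^+$. Therefore

$$Pf-P_nf^+\le(P-P_n)\bar f\le\sum_{j=1}^Jc_{j-1}\sum_{I\text{ of level }j}|(P-P_n)(I)|+c_J\sup_{A\in\mathscr A}|(P-P_n)(A)|.$$

Here $\mathscr A$ consists of the sets $\{f>\tau\}$, where $f\in\mathscr C$ and $\tau$ is constant on each cell of level $J$.

The class $\mathscr A$ has VC dimension at most $3v$. To see this, suppose it shatters $m$ points. There are at most $v$ cells, so we can form at least $(m-v)/2$ disjoint pairs $(x,y)$, each within one cell. Selecting exactly one point from each pair realizes every sign pattern of the increments $f(y)-f(x)$. The triples $(x,y,0)$ are then shattered, so $(m-v)/2\le v$.

Proposition 1, the Cauchy–Schwarz inequality and Lemma 1(ii) now give

$$\mathbb E\big[\varrho^{\mathsf{ro}}_{n,p}(\mathscr F)^p\big]\le\frac{C_p}{\sqrt n}\Big(1+\sum_{j=1}^J\delta_j^p\sqrt{N(\delta_j)}+\delta_J^p\sqrt v\Big).$$

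Take the largest admissible $J$, so that $N(\delta_{J+1})>v$. If there is no largest, let $J\to\infty$. Since $N$ is nonincreasing, the bracket is at most a constant times the stated integral.

On the cube, $N(s)\le s^{-d}$. The integral is then at most $Cv^{(1/2-p/d)_+}$ when $p\ne d/2$.

*Lower bound.* Let $P$ be uniform on $k$ points at mutual distance at least $k^{-1/d}$, where $2\le k\le v$. Let $\mathscr F$ consist of the indicators of subsets of these points, so that $\dim\mathscr F\le k$.

Let $B$ be the set of atoms with $P_n<P$. If $\mathcal W_p(Q,P_n)\le\varrho$, then $Q(B)\le P_n(B)+k^{p/d}\varrho^p$. By (3),

$$\mathbb E\big[\varrho^{\mathsf{wo}}_{n,p}(\mathscr F)^p\big]\ge k^{-p/d}\,\mathbb E[(P-P_n)(B)]\ge ck^{1/2-p/d}n^{-1/2}.$$

Take $k=v$ if $p<d/2$, and $k=2$ if $p>d/2$. ∎

### D.4 Proofs of Corollaries 1 and 2

*Corollary 1.* For $p=1$, changing one sample point changes the certifying radius by at most $1/n$. Combine McDiarmid's inequality with Theorem 2. For $p\in(1,2]$, the radius is $n^{-1/2}$-Lipschitz for the Euclidean norm. Combine Lemma 1(iv) with Theorem 1.

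For $p=1$, we have $\mathcal L^{\mathsf{ro}}_{n,1}(f;\varrho)\le P_nf+\varrho\|f\|_{\mathrm{Lip}}$. For $p=2$, the stated bound follows from Taylor's formula and the Cauchy–Schwarz inequality. ∎

*Corollary 2.* Apply Corollary 1 to $\mathscr F$ and to $-\mathscr F$. For each $f\in\mathscr F$,

$$P\hat f\le\mathcal L^{\mathsf{ro}}_{n,1}(\hat f;\varrho_n)\le\mathcal L^{\mathsf{ro}}_{n,1}(f;\varrho_n)\le P_nf+\varrho_n\|f\|_{\mathrm{Lip}}\le Pf+2\varrho_n\|f\|_{\mathrm{Lip}}.$$

For the converse, take $k=2^{Jd}$ as in the first part of D.2. In each cell $I$ of level $J$, choose two children $I',I''$ and put $\psi_I=\varphi_{I'}-\varphi_{I''}$. Then $|\psi_I|\le\delta_J/4$, $\int\psi_I=0$ and $\int\psi_I^2=c_d\delta_J^2/k$.

Let $f_\sigma=\sum_I\sigma_I\psi_I$ for $\sigma\in\{\pm1\}^k$. Let $P_\sigma$ have density $1-\alpha f_\sigma/\delta_J$, where $\alpha=\sqrt{k/n}\le1$. Under $P_\sigma$, the excess loss of $f_{\sigma'}$ is $2c_d\alpha\delta_J/k$ times the Hamming distance between $\sigma$ and $\sigma'$.

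If $\sigma$ and $\sigma'$ differ in one coordinate, the $\chi^2$-divergence between their laws is at most $\alpha^2/(3k)=1/(3n)$. By Pinsker's inequality, the laws of the two samples are then within total variation $1/2$. Assouad's lemma [24, Theorem 2.12] shows that every rule has expected Hamming error at least $k/4$ for some $\sigma$. Its expected excess loss is then at least $c\alpha\delta_J\ge cv^{1/2-1/d}n^{-1/2}$. ∎

### D.5 Proof of Theorem 3

Each $f^\lambda$ is bounded and Lipschitz, so it is an admissible loss. Fix $\Lambda>0$, and put

$$\theta=\frac\varrho{\varrho+r},\qquad\lambda=\Lambda\theta^{1-p},\qquad\lambda'=\Lambda(1-\theta)^{1-p}.$$

By convexity, $\Lambda(s+s')^p\le\lambda s^p+\lambda's'^p$ for $s,s'\ge0$. Hence $(f^\lambda)^{\lambda'}\le f^\Lambda$. Also $\lambda\varrho^p+\lambda'r^p=\Lambda(\varrho+r)^p$.

Using weak duality, then the certificate for $f^\lambda\in\mathscr G$, and then weak duality again,

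$$\mathcal L^{\mathsf{adv}}_p(f;\varrho)\le\lambda\varrho^p+Pf^\lambda\le\lambda\varrho^p+\mathcal L^{\mathsf{wo}}_{n,p}(f^\lambda;r)\le\Lambda(\varrho+r)^p+P_nf^\Lambda.$$

By (6) with $R=D$, the infimum of the right side over $\Lambda>0$ is at most $\mathcal L^{\mathsf{wo}}_{n,p}(f;\varrho+r)$. ∎
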